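\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}

\title{\bf An Elementary Proof of the Second-Order Characterizations of Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Phat recently proved that a proper, lower semicontinuous, weakly convex function is convex if and only if its second subderivative is nonnegative wherever the function is generalized twice differentiable. We give a short proof by restricting the function to lines in the relative interior of its domain. The only differentiation theorem needed is Lebesgue's theorem on monotone functions of one variable. Moreau envelopes, prox-regularity and Rademacher's theorem are not used. The argument also yields the characterizations by graphical derivatives and second-order subdifferentials, and it applies to locally weakly convex functions with convex domains.\\[1ex]
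{\bf Key words}. Weak convexity, second subderivatives, generalized twice differentiability, second-order subdifferentials, mixed differences\\[1ex]
{\bf Mathematics Subject Classification (2020).} 26B25, 49J52, 49J53}

\section{Introduction}

A smooth function on an open convex set is convex exactly when its Hessian is positive semidefinite everywhere. Variational analysis offers several substitutes for the Hessian, and one would like the same test to hold for each of them. For second-order subdifferentials, Chieu, Chuong, Yao and Yen \cite{ccyy} proved necessity in general and sufficiency for several classes, including $\mathcal C^{1,1}$ functions. Chieu and Huy \cite{ch} treated $\mathcal C^1$ functions. Chieu, Lee, Mordukhovich and Nghia \cite{clmn} reached lower-$\mathcal C^2$ functions through coderivative criteria for maximal monotonicity.

\medskip
Phat \cite{phat} established such tests for all extended-real-valued, lower semicontinuous, weakly convex functions. The central result, \cite[Theorem~3.4]{phat}, concerns second subderivatives and shows that they need only be checked at points of generalized twice differentiability. Its proof applies Rademacher's theorem to the gradient of a Moreau envelope. It moves second-order information between the function and the envelope by two results of Khanh, Mordukhovich, Phat and Viet \cite{kmpv} on prox-regular functions, and it recovers convexity from that of the envelope by a theorem of Wang \cite{wang}. Phat and Rockafellar \cite{pr} later gave related criteria based on the variational modulus of convexity. Their result for weakly convex functions, \cite[Theorem~3.10]{pr}, also goes through Moreau envelopes and Wang's theorem.

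\medskip
This paper proves Phat's theorem in full without regularizing the function. A lower semicontinuous weakly convex function is determined by its values on the relative interior of its domain. At almost every point of that set it has an ordinary second-order expansion along the affine hull, and at such a point generalized twice differentiability can be read off from the definition. The hypothesis therefore makes the second derivative nonnegative almost everywhere on almost every line, and the problem becomes one-dimensional.

\medskip
Two of the ingredients are known. The existence of the expansions is Alexandrov's theorem \cite{alex}. We prove it below from the one-variable case and an identity for mixed differences, so that no part of the work is left to a citation. The almost-everywhere Hessian test for finite weakly convex functions on open sets is a special case of \cite[Theorem~4.1]{hl}, and we prove it directly as well. Our contribution is the reduction of the extended-real-valued theorem to these facts, and the short self-contained proof that results.

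\medskip
Section~\ref{sec:prelim} fixes the notation and lists the textbook facts that we use. Section~\ref{sec:main} proves the main theorem and then its versions for the other generalized derivatives and for strong convexity. Section~\ref{sec:ex} treats locally weakly convex functions, and Section~\ref{sec:concl} concludes.

\section{Preliminaries from Convex and Variational Analysis}\label{sec:prelim}

Our terminology is that of \cite{rw}. Let $\ph:\R^n\to\oR:=\R\cup\{\infty\}$ be proper and lower semicontinuous (l.s.c.). A vector $v$ is a {\em regular subgradient} of $\ph$ at $x\in\dom\ph$ if $\ph(x+h)\ge\ph(x)+\la v,h\ra+o(\|h\|)$. The {\em limiting subdifferential} $\partial\ph(x)$ consists of the limits of regular subgradients at points $x_k\to x$ with $\ph(x_k)\to\ph(x)$. The function $\ph$ is {\em weakly convex} if $\ph+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. In that case $\dom\ph$ is convex, and by \cite[8.8 and 8.12]{rw} we have $v\in\partial\ph(x)$ if and only if
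\begin{equation}\label{sub}
\ph(y)\ge\ph(x)+\la v,y-x\ra-\tfrac\rho2\|y-x\|^2\quad\text{for all }y.
\end{equation}

For $(x,v)\in\gph\partial\ph$, the second-order difference quotients and the {\em second subderivative} are
$$
\Delta_t^2\ph(x,v)(w):=\frac{\ph(x+tw)-\ph(x)-t\la v,w\ra}{t^2/2},\qquad
d^2\ph(x,v)(w):=\liminf_{t\downarrow0,\;u\to w}\Delta_t^2\ph(x,v)(u).
$$
We call $\ph$ {\em twice epi-differentiable} at $x$ for $v$ if, given any $w$ and any $t_k\downarrow0$, some sequence $w_k\to w$ satisfies $\Delta^2_{t_k}\ph(x,v)(w_k)\to d^2\ph(x,v)(w)$. We call it {\em generalized twice differentiable} at $x$ for $v$ if, in addition, $d^2\ph(x,v)(w)=\la Aw,w\ra+\delta_L(w)$ for a symmetric matrix $A$ and a linear subspace $L$. Here $\delta_L$ equals $0$ on $L$ and $\infty$ elsewhere.

\medskip
The {\em tangent cone} $T(x,v)$ to $\gph\partial\ph$ consists of the limits of $(x_k-x,v_k-v)/t_k$ with $t_k\downarrow0$ and $(x_k,v_k)\in\gph\partial\ph$. Its polar is the {\em regular normal cone} $\widehat N(x,v)$. The {\em limiting normal cone} $N(x,v)$ consists of the limits of regular normals at points of $\gph\partial\ph$ tending to $(x,v)$. The {\em subgradient graphical derivative} and the {\em combined} and {\em limiting second-order subdifferentials} are, in this order,
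\begin{equation}\label{three}
\begin{aligned}
(D\partial\ph)(x,v)(w)&:=\{z\mid(w,z)\in T(x,v)\},\\
\breve\partial^2\ph(x,v)(w)&:=\{z\mid(z,-w)\in\widehat N(x,v)\},\\
\partial^2\ph(x,v)(w)&:=\{z\mid(z,-w)\in N(x,v)\}.
\end{aligned}
\end{equation}
A set-valued mapping $H$ is {\em positive semidefinite} if $\la z,w\ra\ge0$ whenever $z\in H(w)$.

\medskip
Besides basic integration theory, we use the following facts. Items (a)--(c) are \cite[Theorems~10.1 and 23.4]{roc}, \cite[Theorem~10.8]{roc} and \cite[Theorems~6.1 and 7.5]{roc}, respectively. Item (d) is Lebesgue's theorem \cite[Chapter~5]{royden}. The symbol $\ri$ denotes the relative interior.

\begin{Proposition}[\bf convex and monotone functions]\label{facts}\leavevmode
\begin{itemize}
\item[\bf (a)] A finite convex function on an open convex set is continuous and has a subgradient at every point.
\item[\bf (b)] If a sequence of finite convex functions on an open convex set has a finite limit at each point of a dense subset, then it converges locally uniformly to a finite convex function.
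\item[\bf (c)] Let $f$ be proper, l.s.c.\ and convex, with $0\in\ri\dom f$, and let $x\in\dom f$. Then $\theta x\in\ri\dom f$ for $0\le\theta<1$, and $f(\theta x)\to f(x)$ as $\theta\uparrow1$.
\item[\bf (d)] A nondecreasing function $p:[a,b]\to\R$ is differentiable almost everywhere, and $p(b)-p(a)\ge\int_a^bp'(s)\,ds$.
\end{itemize}
\end{Proposition}

We apply these facts to weakly convex functions by adding and subtracting $\frac\rho2\|\cdot\|^2$.

\section{Characterizations of Convexity via Restriction to Lines}\label{sec:main}

Two auxiliary results precede the main theorem. The first settles the one-dimensional case.

\begin{Lemma}[\bf functions of one variable]\label{one}
Let $g$ be finite and weakly convex on an open interval. For almost every $s$ there are real numbers $\alpha(s)$ and $\beta(s)$ such that
\begin{equation}\label{exp1}
g(s+t)=g(s)+\alpha(s)t+\tfrac12\beta(s)t^2+o(t^2)\quad\text{as }t\to0.
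\end{equation}
If $\beta\ge0$ almost everywhere, then $g$ is convex.
\end{Lemma}

\begin{proof}
The function $g$ is an indefinite integral of its right derivative $p$, and $p(s)+\rho s$ is nondecreasing. By Proposition~\ref{facts}(d), $p'$ exists almost everywhere and $p(b)-p(a)\ge\int_a^bp'(s)\,ds$ for $a<b$. Wherever $p'(s)$ exists, integration gives \eqref{exp1} with $\beta(s)=p'(s)$. If $\beta\ge0$ almost everywhere, then $p$ is nondecreasing, so $g$ is convex.
\end{proof}

The second is Alexandrov's theorem. A reader who takes it for granted may skip the proof.

\begin{Lemma}[\bf second-order expansions almost everywhere]\label{alex}
Let $\ph$ be finite and weakly convex on an open convex set $\Omega\subset\R^d$. For almost every $x\in\Omega$ there are a vector $v$ and a symmetric matrix $A$ such that
\begin{equation}\label{exp}
\ph(x+h)=\ph(x)+\la v,h\ra+\tfrac12\la Ah,h\ra+o(\|h\|^2)\quad\text{as }h\to0.
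\end{equation}
\end{Lemma}

\begin{proof}
{\bf Step 1:} {\em the difference quotients converge.} For $w\in\Q^d\setminus\{0\}$, let $E_w$ be the set of $x\in\Omega$ for which $t\mapsto\ph(x+tw)$ has an expansion \eqref{exp1} at $0$. This is a Borel set, since by continuity the limits defining $\alpha$ and $\beta$ may be taken along rational $t$. By Lemma~\ref{one} and Fubini's theorem, $E_w$ has full measure in $\Omega$. Hence so does $E:=\bigcap_wE_w$.

Fix $x\in E$ and a subgradient $v$ at $x$. Taking $y=x+tw$ in \eqref{sub}, with $t$ of both signs, shows that the first-order coefficient in the direction $w$ is $\la v,w\ra$. Thus $\Delta_t^2\ph(x,v)(w)$ has a finite limit as $t\downarrow0$ for every $w\in\Q^d$. On any given ball, $\Delta_t^2\ph(x,v)+\rho\|\cdot\|^2$ is finite and convex for small $t$. By Proposition~\ref{facts}(b), $\Delta_t^2\ph(x,v)$ converges locally uniformly on $\R^d$ to a continuous function $q_x$. Replacing $t$ by $2t$ shows that $q_x(2w)=4q_x(w)$.

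\smallskip
{\bf Step 2:} {\em the limit is a quadratic form.} Consider the mixed differences
$$
M_t(x;w,z):=\frac{\ph(x+tw+tz)-\ph(x+tw)-\ph(x+tz)+\ph(x)}{t^2}.
$$
For $x\in E$ they converge, as $t\downarrow0$, to $b_x(w,z):=\frac12[q_x(w+z)-q_x(w)-q_x(z)]$. They also satisfy the identity
$$
M_t(x;u+w,z)-M_t(x;u,z)=M_t(x+tu;w,z).
$$
Apply $\arctan$ to make both sides bounded, and integrate over a closed cube $K\subset\Omega$. For small $t$ this gives
$$
\int_K\arctan\big[M_t(x;u+w,z)-M_t(x;u,z)\big]\,dx=\int_{K+tu}\arctan M_t(x;w,z)\,dx.
$$
By dominated convergence,
$$
\int_K\arctan\big[b_x(u+w,z)-b_x(u,z)\big]\,dx=\int_K\arctan b_x(w,z)\,dx.
$$
Since $K$ is arbitrary, $b_x(u+w,z)=b_x(u,z)+b_x(w,z)$ for almost every $x$. Outside a single null set this holds for all $u,w,z\in\Q^d$. For such $x$ the continuous symmetric function $b_x$ is bilinear, so $q_x(w)=b_x(w,w)=\la Aw,w\ra$ with $A$ symmetric. The uniform convergence of $\Delta_t^2\ph(x,v)$ on the unit sphere is now \eqref{exp}.
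\end{proof}

Let $\ph:\R^n\to\oR$ be proper, l.s.c.\ and weakly convex, and let $L$ be the subspace parallel to the affine hull of $\dom\ph$. Call $x\in\ri\dom\ph$ a {\em Taylor point} if \eqref{exp} holds for $h\in L$, with some $v\in L$ and some symmetric matrix $A$ whose range lies in $L$. By Lemma~\ref{alex}, applied in the affine hull, almost every point of $\ri\dom\ph$ is a Taylor point. Here and below, ``almost every'' refers to Lebesgue measure on the affine hull.

We can now prove the main result. The equivalence of (i)--(iv) is \cite[Theorem~3.4]{phat}.

\begin{Theorem}[\bf convexity via second subderivatives]\label{main}
For a proper, l.s.c., weakly convex function $\ph:\R^n\to\oR$, the following are equivalent:
\begin{itemize}
\item[\bf (i)] $\ph$ is convex.
\item[\bf (ii)] $d^2\ph(x,v)\ge0$ on $\R^n$ for every $(x,v)\in\gph\partial\ph$.
\item[\bf (iii)] $d^2\ph(x,v)\ge0$ on $\R^n$ whenever $\ph$ is twice epi-differentiable at $x$ for $v\in\partial\ph(x)$.
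\item[\bf (iv)] $d^2\ph(x,v)\ge0$ on $\R^n$ whenever $\ph$ is generalized twice differentiable at $x$ for $v\in\partial\ph(x)$.
\item[\bf (v)] At almost every Taylor point, $\la Aw,w\ra\ge0$ for all $w\in L$.
\end{itemize}
\end{Theorem}

\begin{proof}
Inequality \eqref{sub} with $\rho=0$ gives [{\bf (i)}$\Longrightarrow${\bf (ii)}], and [{\bf (ii)}$\Longrightarrow${\bf (iii)}$\Longrightarrow${\bf (iv)}] is trivial.

\smallskip
[{\bf (iv)}$\Longrightarrow${\bf (v)}]. Let $x$ be a Taylor point. Since $\ph=\infty$ outside $x+L$, the vector $v$ in \eqref{exp} is a regular subgradient, so $v\in\partial\ph(x)$. The quotients $\Delta_t^2\ph(x,v)(w)$ converge to $\la Aw,w\ra$ locally uniformly on $L$, and they equal $\infty$ on the open set $\R^n\setminus L$. Therefore
$$
d^2\ph(x,v)(w)=\la Aw,w\ra+\delta_L(w),
$$
and the constant sequence $w_k=w$ verifies twice epi-differentiability. Thus $\ph$ is generalized twice differentiable at $x$ for $v$, and (iv) gives $\la Aw,w\ra\ge0$ on $L$.

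\smallskip
[{\bf (v)}$\Longrightarrow${\bf (i)}]. We may assume that $L\ne\{0\}$ and, after a translation, that $0\in\Omega:=\ri\dom\ph$. Fix $w\in L\setminus\{0\}$. By Lemma~\ref{alex} and (v), almost every point of $\Omega$ is a Taylor point with $\la Aw,w\ra\ge0$. By Fubini's theorem, the same is true of almost every point of $\ell\cap\Omega$, for almost every line $\ell\subset L$ parallel to $w$. Lemma~\ref{one} shows that $\ph$ is convex on $\ell\cap\Omega$ for these lines. They are dense among the lines parallel to $w$, and $\ph$ is continuous on $\Omega$, so the conclusion holds for all such lines. As $w$ was arbitrary, $\ph$ is convex on $\Omega$.

By Proposition~\ref{facts}(c), the functions $x\mapsto\ph(\theta x)$ with $0<\theta<1$ are then convex on $\dom\ph$, and they converge there to $\ph$ as $\theta\uparrow1$. Hence $\ph$ is convex.
\end{proof}

\begin{Remark}[\bf comparison with the original proof]
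The proof in \cite{phat} imports five results:
\begin{itemize}
\item the $\mathcal C^{1,1}$ smoothness of the Moreau envelope, with the formula for its gradient;
\item Rademacher's theorem;
\item the passage from twice differentiability of the envelope to generalized twice differentiability of the function \cite[Section~5]{kmpv};
\item the formula for the second subderivative of the envelope \cite[Section~5]{kmpv};
\item the recovery of convexity from the envelope \cite[Theorem~3.17]{wang}.
\end{itemize}
None of them is used above. The one step that the two proofs share is the use of almost every line. In \cite{phat} it is based on \cite[Lemma~4.1]{ccyy} and applied to the envelope, whereas we apply it to $\ph$ itself.
\end{Remark}

\begin{Remark}[\bf origins of Lemma~\ref{alex}]
Approaching Alexandrov's theorem through one-dimensional sections goes back to Busemann and Feller \cite{bf}; see \cite{bcp} for the history and for other proofs. Hirsch \cite{hirsch} gives a different reduction to monotone functions, and Azagra, Cappello and Haj{\l}asz \cite{ach} give a geometric proof. Both of these use Rademacher's theorem. Step~2 is a second-order analogue of the familiar argument that the directional derivatives of a Lipschitz function are almost everywhere additive in the direction; cf.\ \cite{nz}. We claim no priority for the lemma or for this device.
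\end{Remark}

We turn to the mappings in \eqref{three}. At a Taylor point each of them contains the classical Hessian. This is a relative form of the known differentiability of the subdifferential at such points; cf.\ \cite[Theorem~1.2]{ach}.

\begin{Lemma}[\bf generalized Hessians at Taylor points]\label{hess}
Let $\ph$ be proper, l.s.c.\ and weakly convex, and let $x$ be a Taylor point, with $v$ and $A$ as in \eqref{exp}. For every $w\in L$, the vector $Aw$ belongs to each of the three sets in \eqref{three}.
\end{Lemma}

\begin{proof}
Write $\Delta_t:=\Delta_t^2\ph(x,v)$. If $v+tz\in\partial\ph(x+tu)$ with $t>0$, then $u\in L$, and \eqref{sub} gives
\begin{equation}\label{scaled}
\Delta_t(u+y)-\Delta_t(u)\ge2\la z,y\ra-\rho\|y\|^2\quad\text{for all }y\in L.
\end{equation}
Passing to the limit, we see that every $(u,z)\in T(x,v)$ satisfies $2\la z-Au,y\ra\le\la Ay,y\ra+\rho\|y\|^2$ for all $y\in L$. The left side is linear in $y$ and the right side is quadratic, so
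\begin{equation}\label{tangent}
z-Au\in L^\perp\quad\text{for all }(u,z)\in T(x,v).
\end{equation}
For $w\in L$ it follows that $(Aw,-w)$ is orthogonal to $T(x,v)$. Hence $Aw\in\breve\partial^2\ph(x,v)(w)\subset\partial^2\ph(x,v)(w)$.

For small $t>0$, Proposition~\ref{facts}(a), applied in $x+L$, provides $z_t\in L$ with $v+tz_t\in\partial\ph(x+tw)$. Taking $u=w$ and all unit vectors $y\in L$ in \eqref{scaled} shows that $z_t$ stays bounded as $t\downarrow0$. Any cluster point $z$ lies in $L$ and satisfies $(w,z)\in T(x,v)$. Since $Aw\in L$, \eqref{tangent} forces $z=Aw$. Thus $Aw\in(D\partial\ph)(x,v)(w)$.
\end{proof}

The next statement combines \cite[Corollary~3.8 and Theorem~3.10]{phat}.

\begin{Theorem}[\bf convexity via graphical derivatives and second-order subdifferentials]\label{second}
Let $\ph:\R^n\to\oR$ be proper, l.s.c.\ and weakly convex, and let $H$ be any one of $D\partial\ph$, $\breve\partial^2\ph$ and $\partial^2\ph$. The following are equivalent:
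\begin{itemize}
\item[\bf (i)] $\ph$ is convex.
\item[\bf (ii)] $H(x,v)$ is positive semidefinite for every $(x,v)\in\gph\partial\ph$.
\item[\bf (iii)] $H(x,v)$ is positive semidefinite whenever $\ph$ is twice epi-differentiable at $x$ for $v\in\partial\ph(x)$.
\item[\bf (iv)] $H(x,v)$ is positive semidefinite whenever $\ph$ is generalized twice differentiable at $x$ for $v\in\partial\ph(x)$.
\end{itemize}
\end{Theorem}

\begin{proof}
The chain [{\bf (ii)}$\Longrightarrow${\bf (iii)}$\Longrightarrow${\bf (iv)}] is trivial. We have seen that $\ph$ is generalized twice differentiable at every Taylor point. So (iv) and Lemma~\ref{hess} give condition (v) of Theorem~\ref{main}, and hence (i).

The implication [{\bf (i)}$\Longrightarrow${\bf (ii)}] is known; see \cite[Theorem~2.1]{poli} and \cite[Theorem~3.2]{ccyy} for the second-order subdifferentials. For completeness we prove it by means of Minty's parametrization \cite{minty}. Since $\partial\ph$ is monotone, $\la a,b\ra\ge0$ for all $(a,b)\in T(x,v)$. This settles the case $H=D\partial\ph$.

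Now let $(z,-w)\in\widehat N(x,v)$. For $t>0$ put $y_t:=x+v+t(z-w)$, and let $x_t$ minimize the coercive l.s.c.\ function $\ph+\frac12\|\cdot-y_t\|^2$. Then $v_t:=y_t-x_t\in\partial\ph(x_t)$. The vectors $(x_t-x)/t$ and $(v_t-v)/t$ have sum $z-w$ and a nonnegative inner product, so they are bounded. A cluster point as $t\downarrow0$ is a pair $(a,b)\in T(x,v)$ with $z-b=w+a$. Consequently
$$
0\le\la z-b,w+a\ra=\la z,w\ra+\big(\la z,a\ra-\la w,b\ra\big)-\la a,b\ra\le\la z,w\ra.
$$
This settles the case $H=\breve\partial^2\ph$. Taking limits of regular normals settles the case $H=\partial^2\ph$.
\end{proof}

A quadratic shift recovers \cite[Corollaries~3.6, 3.9 and 3.11]{phat}.

\begin{Corollary}[\bf strong convexity]\label{strong}
Let $\kappa>0$. Assertions {\rm(i)--(iv)} of Theorems~\ref{main} and~\ref{second} remain equivalent when convexity is replaced by $\kappa$-strong convexity, and the lower bound $0$ for $d^2\ph(x,v)(w)$ and for $\la z,w\ra$ is replaced by $\kappa\|w\|^2$.
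\end{Corollary}

\begin{proof}
The function $\psi:=\ph-\frac\kappa2\|\cdot\|^2$ is weakly convex, and it is convex exactly when $\ph$ is $\kappa$-strongly convex. The linear isomorphism $(x,v)\mapsto(x,v-\kappa x)$ maps $\gph\partial\ph$ onto $\gph\partial\psi$, and so it translates each set in \eqref{three} by $-\kappa w$. Moreover,
$$
\Delta_t^2\psi(x,v-\kappa x)=\Delta_t^2\ph(x,v)-\kappa\|\cdot\|^2.
$$
Thus the second subderivative drops by $\kappa\|\cdot\|^2$, and both differentiability properties are preserved. It remains to apply the two theorems to $\psi$.
\end{proof}

\section{Discussion and Examples}\label{sec:ex}

The extension of these criteria to locally weakly convex functions, and in particular to lower-$\mathcal C^2$ functions, is proposed in \cite[Remark~3.13]{phat}. A criterion for locally Lipschitz functions in terms of the variational modulus appears in \cite[Theorem~3.6]{pr}. Our proofs use condition (iv) only at relative interior points of the domain, so they localize at once.

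\begin{Proposition}[\bf locally weakly convex functions]\label{local}
Let $\ph:\R^n\to\oR$ be proper and l.s.c., with convex domain. Suppose that each point of $\dom\ph$ is the center of a closed ball $B$ of positive radius for which $\ph+\delta_B$ is weakly convex. Then assertions {\rm(i)--(iv)} of Theorem~\ref{main} are equivalent, and so are those of Theorem~\ref{second}.
\end{Proposition}

\begin{proof}
Only [{\bf (iv)}$\Longrightarrow${\bf (i)}] needs an argument. Take such a ball $B$, with center $c\in\dom\ph$, and put $\psi:=\ph+\delta_B$. If $x\in\ri\dom\psi$, then $x+\varepsilon(x-c)\in B$ for some $\varepsilon>0$, so $x$ is interior to $B$. Hence $\psi=\ph$ near $x$. It follows that $\psi$ satisfies (iv) at all its Taylor points, and the proofs above show that $\psi$ is convex. Thus $\ph$ is finite and locally convex on each segment in $\dom\ph$, and is therefore convex on that segment.
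\end{proof}

\begin{Example}[\bf the role of the assumptions]
Convexity of the domain cannot be omitted from Proposition~\ref{local}. The function $\delta_{\{-1,1\}}$ on $\R$, taken from \cite[Example~3.12]{pr}, agrees with a convex function near each point of its domain. It therefore passes tests (ii)--(iv), although it is not convex.

Local weak convexity cannot be replaced by Lipschitz continuity. For $\ph(x)=-|x|$, the second subderivative vanishes at every $x\ne0$. For both $v\in\partial\ph(0)=\{-1,1\}$, the function $d^2\ph(0,v)$ takes the value $-\infty$, so $\ph$ is not generalized twice differentiable at $0$. Hence this nonconvex function satisfies condition (iv) of Theorem~\ref{main}. The step that fails is the inequality $p(b)-p(a)\ge\int_a^bp'(s)\,ds$ in Lemma~\ref{one}, because the derivative jumps downward.
\end{Example}

\section{Conclusion}\label{sec:concl}

Convexity of a proper, l.s.c., weakly convex function is decided by its ordinary second-order expansions at almost all points of the relative interior of its domain. At those points, every generalized second derivative considered in \cite{phat} detects the classical Hessian. All the corresponding characterizations of convexity and strong convexity thus follow from elementary convex analysis and the differentiation of monotone functions on the line.

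\end{document}
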